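\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\T}{{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Every Real $n\times n$ Matrix Is a Product of $\lfloor 5n/4\rfloor$\\ Modified Householder Matrices, and This Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dash and Siripuram proposed building structured dictionaries from the blocks $z_1I-z_2uu^\T$ in place of Householder reflections. We determine the limits of this proposal for unrestricted real parameters and $n\ge2$. We ask: 1) how many blocks are needed to factor an $n\times n$ matrix exactly, and 2) how many are needed to approximate it? For 1), we prove that $\lfloor5n/4\rfloor$ blocks suffice for every real matrix, and we construct matrices that need this many. For 2), we prove that products of $m$ blocks are dense exactly when $m\ge n+\min\{2,\lfloor n/4\rfloor\}$. For orthogonal targets the blocks offer little: the squared Frobenius error of $m<n$ blocks is at least half of that achieved by $m+1$ reflections and a global sign, and the constant one half is optimal.
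\end{abstract}

\section{Introduction and Related work}

A product of $m$ Householder reflections can be stored and applied at cost $O(mn)$, which makes such products attractive as dictionaries \cite{rusu}. An orthogonal matrix $V$ needs exactly $\rank(I-V)$ reflections \cite{scherk,uhlig}, and Dash and Siripuram \cite{dash} give a greedy spectral algorithm that attains this number. Since even $-I$ needs $n$ reflections, they close their paper by proposing the blocks $z_1I-z_2uu^\T$, in the hope of representing more orthogonal matrices with fewer factors. These blocks still cost $O(n)$ each, and their products also include non-orthogonal dictionaries. We study two questions about them.

\begin{enumerate}
\item \emph{Exact factorization:} What replaces the theorem that $n$ reflections give every orthogonal matrix? Counting parameters suggests that $n$ blocks might give every real matrix.
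\item \emph{Approximation:} How many blocks are needed if an arbitrarily small error is allowed? How much do a few blocks improve on a few reflections?
\end{enumerate}

The answer to 1) is $\lfloor5n/4\rfloor$ (Theorem~\ref{thm:exact}). For 2), the number drops to exactly $n+2$ when $n\ge8$ (Theorem~\ref{thm:dense}). For orthogonal targets, the blocks save at most one reflection and a factor of two in squared error, once a global sign is allowed (Theorem~\ref{thm:orth}).

The closest earlier result that we know is due to Grazzi et al.\ \cite[Proposition 1]{grazzi}. They write every matrix of norm at most one as a product of $3n$ factors $I-\beta uu^\T$, with $\|u\|=1$ and $\beta\in[0,2]$. The polar decomposition readily lowers this to $2n$, and hence gives $2n$ blocks for any matrix. Scalar multiples of such products are the transition matrices of Gated DeltaProduct \cite{siems}. Those papers restrict the parameters to ensure stability, whereas we do not. Thus our lower bounds apply to their products, but our factorizations need not meet their restrictions. With unrestricted $\beta$, Merrill et al.\ \cite{merrill} write a transvection with three factors and simulate a general matrix with $O(n^2)$ factors and auxiliary coordinates. When the low-rank terms need not be symmetric, the number of factors is governed by a rank \cite{chen}.

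Our proofs attach a matrix pencil to the target. In the nondegenerate case, a real root of the pencil costs one factor, and a non-real conjugate pair costs at most three. The main step is to show that up to three suitably placed pairs can share their extra factor. Scaling the target by a number close to its median singular value places the roots as required, unless that singular value is highly repeated. We use several classical tools, credited where they appear.

\section{Factoring with a few blocks}

\subsection{Problem statement and discussion}

A \emph{block} is a matrix $z_1I-z_2uu^\T$, where $z_1,z_2\in\R$ and $u\in\R^n$ is a unit vector. For $m\ge1$, let $\cB_m$ be the set of products of $m$ blocks. The identity is a block, so these sets increase with $m$.

Call a block \emph{elementary} if $z_1=1$. Let $\ell(A)$ be the least number of elementary blocks with product $A$, with $\ell(I)=0$. Then
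\begin{equation}\label{eq:scale}
\ell(A/c)\le m\ \text{ for some real }c\ne0\quad\Longrightarrow\quad A\in\cB_m .
\end{equation}
The converse holds when $\rank A\ge2$, because a block with $z_1=0$ has rank at most one. The function $\ell$ is invariant under orthogonal similarity, and is subadditive under products and direct sums. The inverse of an invertible elementary block is elementary.

We write $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and $J_k$ for the direct sum of $k$ copies of $J$. The adjugate of a matrix is denoted by $\adj$. Roots are counted with multiplicity.

\subsection{Main Results}

\begin{theorem}\label{thm:exact}
For $n\ge2$, we have $\cB_m=\R^{n\times n}$ if and only if $m\ge\lfloor5n/4\rfloor$. If $k=\lfloor n/4\rfloor\ge1$, the matrix
\begin{equation}\label{eq:hard}
J_k\oplus2J_k\oplus0_{n-4k}
\end{equation}
needs $\lfloor5n/4\rfloor$ blocks.
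\end{theorem}

\subsection{Construction}

For a real square matrix $A$, put $N=I-A$ and define
\[
P_A(t)=tN^\T-A^\T N=tI-(1+t)A^\T+A^\T A .
\]
We omit the subscript when $A$ is clear. Two members of this pencil have a special form:
\[
W=P(1)=N^\T N+N^\T-N,\qquad \Delta=-P(-1)=I-A^\T A .
\]
The symmetric part of $W$ is $N^\T N$, and $\Delta$ is symmetric. We will also use a second variable $s$, for which
\begin{equation}\label{eq:s}
P(t)=\frac{W+s\Delta}{1-s},\qquad s=\frac{t-1}{t+1}.
\end{equation}

Let $F_A=\ker N\cap\ker N^\T$ and $\nu(A)=n-\dim F_A$. Call $A$ \emph{reduced} if $F_A=0$. Every $A$ is orthogonally similar to $A_1\oplus I$, where $A_1$ is reduced and has size $\nu(A)$. Both $P(t)$ and $P(t)^\T$ vanish on $F_A$. So, if the columns of $Z$ form a basis of any complement of $F_A$, the polynomial
\[
\chi_A(t)=\det\bigl(Z^\T P_A(t)Z\bigr)
\]
is well defined up to a nonzero constant. We call its zeros the \emph{roots} of $A$, and call $A$ \emph{regular} if $\deg\chi_A=\nu(A)$. A reduced matrix is regular exactly when $N$ is invertible.

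In the main case, the factorization has three steps.
\begin{enumerate}
\item Scale $A$ so that its median singular value is slightly below $1$. The roots then lie in three regions, each containing at most $\lfloor n/4\rfloor$ non-real pairs.
\item Split off one elementary block for each real root.
\item Split the remainder into at most $\lfloor n/4\rfloor$ matrices $B$, each having at most one pair from each region. Factor each $B$ into at most $\nu(B)+1$ elementary blocks.
\end{enumerate}
A median singular value that is zero or highly repeated is treated separately.

\subsection{Proof}

We start with some basic facts. The second is a form of the inertia theorem \cite{inertia}.

\begin{Lemma}\label{lem:basic}
Let $A$ be reduced.
\begin{enumerate}
\item $W+s\Delta$ is invertible whenever $\re s=0$. In particular, $\chi_A(1)\ne0$.
\item If $N$ and $\Delta$ are invertible, the number of zeros of $\det(W+s\Delta)$ with $\re s<0$ equals the number of positive eigenvalues of $\Delta$.
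\item If $n=1$ then $\ell(A)=1$. If $n=2$ then $\ell(A)\le3$.
\item If $G=I-\beta uu^\T$ with $\|u\|=1$, and $w=A^\T u$, then
\begin{equation}\label{eq:update}
\frac{\det P_{GA}(t)}{\det P_A(t)}=1+\beta\bigl((1+t)u-(2-\beta)w\bigr)^\T P_A(t)^{-1}w .
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
1. If $(W+s\Delta)x=0$, the real part of $x^*(W+s\Delta)x$ gives $Nx=0$. The equation then reads $(1+s)N^\T x=0$, so $x=0$.

2. Move $W$ linearly to $I$. Its symmetric part stays positive definite, so no zero crosses the imaginary axis. The degree stays $n$, and the claim is clear when $W=I$.

3. The case $n=1$ is immediate. For $n=2$, consider the reflection $H=\left(\begin{smallmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{smallmatrix}\right)$. Symmetry of $HA$ is one homogeneous linear equation in $(\cos\theta,\sin\theta)$, so it holds for some $\theta$. The spectral theorem writes $HA$ as a product of two elementary blocks.

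4. Expanding gives $P_{GA}=P_A+\beta w\bigl((1+t)u-(2-\beta)w\bigr)^\T$. Take determinants.
\end{proof}

The next lemma turns roots into factors. It combines Wedderburn's rank reduction \cite{wedderburn} with the familiar principle that invariant subspaces yield factorizations \cite{bgk}.

\begin{Lemma}\label{lem:split}
Let $A$ be reduced. Suppose that real matrices $Y$ and $K$, of sizes $n\times l$ and $l\times l$, satisfy
\begin{equation}\label{eq:inv}
A^\T NY=N^\T YK,\qquad \rank(NY)=l .
\end{equation}
Then $A=BA'$, where $\nu(B)=l$ and $\nu(A')=n-l$. The roots of $B$ are the eigenvalues of $K$, and the roots of $A'$ are the remaining roots of $A$. In this way one can split off:
\begin{enumerate}
\item[(a)] any nonzero real root, or the root $0$ if $\ker P(0)\ne\ker N$;
\item[(b)] any non-real conjugate pair of roots;
\item[(c)] if $A$ is regular, any multiset of roots closed under conjugation. In this case $B$ and $A'$ are regular.
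\end{enumerate}
\end{Lemma}

\begin{proof}
Put $U=NY$ and $\Gamma=Y^\T NY$. By \eqref{eq:inv}, $Y^\T P(t)Y=\Gamma^\T(tI-K)$. At $t=1$ this matrix has the positive definite symmetric part $U^\T U$, so $\Gamma$ is invertible. Define
\[
B=I-U\Gamma^{-\T}U^\T,\qquad A'=A+U\Gamma^{-1}Y^\T N .
\]
Transposing \eqref{eq:inv} gives $U^\T A=K^\T Y^\T N$. Multiplying by $Y$ and using $AY=Y-U$ gives $U^\T U=\Gamma^\T-K^\T\Gamma$. Hence $U^\T A'=\Gamma^\T\Gamma^{-1}Y^\T N$, and $BA'=A$.

Let the columns of $Z$ be a basis of $\ker(Y^\T N)$. Then $[Y\ Z]$ is invertible and $Z^\T P(t)Y=0$. So $\chi_A$ is proportional to
\[
\det(Y^\T P_AY)\,\det(Z^\T P_AZ).
\]
The number $x^\T P_A(t)x'$ depends on $A$ only through $Ax$ and $Ax'$. Since $BY=AY$ and $A'Z=AZ$, the two determinants equal $\det(Y^\T P_BY)$ and $\det(Z^\T P_{A'}Z)$. Now $F_B=\ker U^\T$ is a complement of $\range Y$. Also $F_{A'}\supseteq\range Y$, with equality because the second determinant is not identically zero. Thus the two determinants are $\chi_B$ and $\chi_{A'}$.

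It remains to find $Y$. If $P(t)y=0$ with $t\ne0$ and $y\ne0$, then $Ny\ne0$, since otherwise $N^\T y=0$ too. At $t=0$, the hypothesis of (a) supplies a null vector with $Ny\neq0$. This proves (a).

For (b), take the real and imaginary parts of a null vector $y$ as the columns of $Y$. If $\rank(NY)<2$, we may rescale $y$ so that $u=Ny$ is real and nonzero. With $a=u^\T y$, the equations $y^\T P(t)y=0$ and $y^*P(t)y=0$ read
\[
ta=a-\|u\|^2,\qquad ta=\bar a-\|u\|^2 .
\]
They force $a$ to be real and nonzero, and then $t$ to be real, a contradiction.

For (c), use the corresponding real invariant subspace of $N^{-\T}A^\T N$. Regularity of the factors follows by comparing degrees.
\end{proof}

We need an auxiliary bound that also covers non-regular matrices. Its proof uses the idea that a generic rank-one perturbation breaks up a longest Jordan chain \cite{hm}.

\begin{Lemma}\label{lem:crude}
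Every real square matrix satisfies $\ell(A)\le\nu(A)+\lfloor\nu(A)/2\rfloor$.
\end{Lemma}

\begin{proof}
We induct on $\nu(A)$, and may assume that $A$ is reduced and nonempty. If (a) or (b) of Lemma~\ref{lem:split} applies, we lower $\nu$ by one with one factor, or by two with at most three factors. Otherwise $A$ has no nonzero root, $\ker P(0)=\ker N$, and $N$ is singular. It then suffices to find an invertible elementary $G$ such that $GA$ is reduced and two real roots can be split off from it. This again lowers $\nu$ by two with three factors.

The rational matrix $R(t)=P(t)^{-1}A^\T$ has no finite nonzero pole. It satisfies
\begin{equation}\label{eq:R}
(tN^\T-A^\T N)R=A^\T=R\,(tN^\T-NA^\T),
\end{equation}
where the second identity follows from $PA^\T=A^\T(tN^\T-NA^\T)$. The right side of \eqref{eq:update} is $1+\beta h(t)$, with
\[
h(t)=(1+t)\,u^\T Ru-(2-\beta)\,u^\T ARu .
\]

\emph{Behaviour at infinity.} Let $Ct^{a-1}$ be the leading term of $R$ at infinity. If $tR$ were bounded there, \eqref{eq:R} would give $\range A^\T\subseteq\range N^\T$. This is impossible because $A^\T+N^\T=I$ and $N$ is singular. So $C\ne0$, $a\ge1$, and $N^\T C=CN^\T=0$. If $C$ were skew-symmetric, its columns would lie in $F_A=0$. Hence $u^\T Cu\ne0$ for generic $u$, and $h(t)\sim t^a\,u^\T Cu$.

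\emph{Behaviour at zero.} Suppose that $R$ has a pole at $0$, with leading term $C't^{-a'}$. By \eqref{eq:R} and $\ker P(0)=\ker N$, we have $NC'=0$ and $C'NA^\T=0$. If $C'$ were skew-symmetric, each column $x$ would satisfy $Nx=0$ and $0=x^\T AN^\T x=-\|N^\T x\|^2$, and so would vanish. Hence $u^\T C'u\ne0$ for generic $u$, and $h(t)\sim(\beta-1)t^{-a'}u^\T C'u$ for $\beta\neq1$.

Fix a generic unit vector $u$, lying in neither $\range N$ nor $\range N^\T$. For small $\beta\ne0$, the function $1+\beta h$ is positive at $t=\pm1$. In particular, $GA$ is reduced.

\emph{Case 1: $R$ has a pole at $0$.} The function $1+\beta h$ has an infinite limit at each of $-\infty,0^-,0^+,+\infty$. Changing the sign of $\beta$ reverses all four limits, so we can make at least two of them $-\infty$. Then $GA$ has two distinct nonzero real roots, and both can be split off.

\emph{Case 2: $R$ has no pole at $0$.} Choose the sign of $\beta$ so that the limit at $+\infty$ is $-\infty$. Then $GA$ has a real root $t_1>1$. From $A^\T=P(0)R(0)$ we get $\dim\ker A\ge\dim\ker N$. Moreover $I-GA=N+\beta uw^\T$, where $u\notin\range N$ and $w=u-N^\T u\notin\range N^\T$. This matrix has larger rank than $N$. Therefore
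\[
\dim\ker P_{GA}(0)\ge\dim\ker A\ge\dim\ker N>\dim\ker(I-GA).
\]
By Lemma~\ref{lem:split}(a), we can split off the root $0$ and then the root $t_1$.
\end{proof}

The next two lemmas show how several pairs can share one extra factor.

\begin{Lemma}\label{lem:extra}
Let $n\ge2$ and let $N$ be invertible. Suppose that, for some $b\in\R^n$, the polynomial $b^\T\adj P(t)\,b$ has $n-1$ simple nonzero real zeros. Then $\ell(A)\le n+1$.
\end{Lemma}

\begin{proof}
Put $y=N^{-\T}b$ and $u=Ny$, scaling $b$ so that $\|u\|=1$. Let $G_\beta=I-\beta uu^\T$ and $w=A^\T u$. From the definition of $P$,
\[
w=tb-Py,\qquad (1+t)u-w=P^\T y+b,\qquad y^\T Py=(t-1)\,b^\T y+1 .
\]
Substituting into \eqref{eq:update} at $\beta=1$ gives
\[
\det P_{G_1A}(t)=t\;b^\T\adj P_A(t)\,b .
\]
Take $\beta\ne1$ close to $1$. Then $G_\beta$ is invertible, and $G_\beta A$ is reduced and has at least $n-1$ nonzero real roots. Splitting off $n-1$ of them leaves a matrix with $\nu=1$. Hence $\ell(G_\beta A)\le n$.
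\end{proof}

\begin{Lemma}\label{lem:share}
For every $\kappa\ge1$ there is a $\Lambda$ with the following property. Define
\begin{align*}
\Omega_+&=\{s:\ |s|\le\kappa,\ \re s\le-1/\kappa\},\\
\Omega_-&=\{s:\ |s|\le\kappa,\ \re s\ge1/\kappa\},\\
\Omega_0&=\{s:\ |s|\ge\Lambda,\ \re s\le-|s|/\kappa\}.
\end{align*}
Let $A$ be regular. Suppose that its roots, in the variable $s$ of \eqref{eq:s}, consist of non-real conjugate pairs in these regions, with at most one pair in each. Then $\ell(A)\le\nu(A)+1$.
\end{Lemma}

\begin{proof}
Otherwise there is a sequence of reduced counterexamples with $\Lambda\to\infty$. We may assume that they all occupy the same regions. By Lemma~\ref{lem:basic}(3), at least two regions are occupied, so $n\in\{4,6\}$. Write $s_i,\bar s_i$ for the pair in $\Omega_i$. For late members of the sequence, we will find $b$ such that
\[
f(s)=b^\T(W+s\Delta)^{-1}b
\]
changes sign $n-1$ times on $\R$. The existence of such a $b$ is unaffected by a simultaneous real congruence of $W$ and $\Delta$.

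\emph{Step 1: a bounded normal form.} Here $W+W^\T\succ0$, and $\Delta$ is invertible because $t=-1$ is not a root. Let the columns of $Y$ span a real invariant plane of $\Delta^{-1}W$. Then $WY=\Delta YK$ with $\det K>0$. Since $\det(Y^\T WY)>0$, the matrix $Y^\T\Delta Y$ has positive determinant and is therefore definite. Also, $Z^\T\Delta Y=0$ implies $Z^\T WY=0$.

Repeating this argument on the $\Delta$-orthogonal complement gives a congruence after which $\Delta=\diag(\delta_iI_2)$ with $\delta_i=\pm1$, and $W$ is block upper triangular. We order the occupied indices as $0,+,-$. The diagonal blocks $W_i$ have positive trace, and $\det(W_i+s\delta_iI)$ has zeros $s_i,\bar s_i$. Hence
\[
\delta_0=\delta_+=1,\qquad\delta_-=-1,\qquad\tr W_i=2|\re s_i|,\qquad\det W_i=|s_i|^2 .
\]
If $\Omega_0$ is occupied, rescale its two basis vectors by $|s_0|^{-1/2}$. Its block of $\Delta$ becomes $I/|s_0|$.

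Now the traces and determinants of all $W_i$ are bounded above and bounded away from zero. The symmetric part of $W$ is positive definite with bounded trace, so it is bounded. By triangularity, the off-diagonal blocks of $W$ are bounded. The determinant of $W_i$ is that of its symmetric part plus the square of its skew entry, so $W_i$ is bounded too.

Pass to a subsequence on which $(W,\Delta)\to(W_*,\Delta_*)$. The diagonal blocks $W_{*i}$ have positive trace and determinant. The matrix $W_*+s\Delta_*$ is invertible for $|s|>\kappa$. Define $f_*$ as we defined $f$, using this limit.

\emph{Step 2: choosing $b$.} Write $b=(b_0,b_+,b_-)$, omitting unoccupied indices, and begin with $b_0=0$. Let $W',\Delta',b'$ be the parts of $W_*,\Delta_*,b$ with indices $\pm$. By triangularity,
\[
f_*(s)=\frac{b'^\T\Delta'b'}{s}-\frac{(\Delta'b')^\T W'(\Delta'b')}{s^2}+O(|s|^{-3}).
\]
Choose unit vectors $b_\pm$ with $b_\pm^\T W_{*\pm}b_\pm>0$. If only one of these is present, the first term is $\pm1/s$. If both are present, the first term vanishes, and we choose the sign of $b_-$ so that the second numerator is positive. In either case there is a $\tau_1>\kappa$ such that $f_*(-\tau_1)<0$ if $\Omega_+$ is occupied, and $f_*(\tau_1)<0$ if $\Omega_-$ is occupied. Note also that $f(0)>0$ for every $b\ne0$.

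Suppose that $\Omega_0$ is unoccupied. Lengthen $b_+$ slightly, preserving both inequalities. Then $b^\T\Delta^{-1}b>0$. Late in the sequence, $f$ has signs $-,+,-,+$ at $-\tau_1,0,\tau_1$ and near $+\infty$. This gives $3=n-1$ sign changes.

Suppose that $\Omega_0$ is occupied. Since $W_{*0}^{-1}$ has positive trace, we can choose $b_0$ with $b_0^\T W_{*0}^{-1}b_0>0$. Take it small enough to preserve the inequalities at $\pm\tau_1$. As $|s|\to\infty$, we have $f_*(s)\to b_0^\T W_{*0}^{-1}b_0$. So $f_*(\pm\tau_2)>0$ for some $\tau_2>\tau_1$. Late in the sequence, $f$ satisfies the same inequalities, and
\[
\lim_{|s|\to\infty}sf(s)=b^\T\Delta^{-1}b\ge|s_0|\,\|b_0\|^2-1>0 .
\]
Thus $f$ has the signs
\[
\begin{array}{c|cccccc}
s&\text{near }-\infty&-\tau_2&-\tau_1&0&\tau_1&\tau_2\\ \hline
f(s)&-&+&-&+&-&+
\end{array}
\]
where we delete $-\tau_2,-\tau_1$ if $\Omega_+$ is unoccupied, and $\tau_1,\tau_2$ if $\Omega_-$ is unoccupied. Again there are $n-1$ sign changes.

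\emph{Step 3: conclusion.} For $\Lambda>\kappa^2$, the numbers $\re s_i$ are distinct. The $i$th diagonal block of $W\pm\Delta$ has trace zero only if $\re s_i=\pm1$. So neither $W+\Delta$ nor $W-\Delta$ is skew-symmetric, and neither are their inverses. A small perturbation of $b$ therefore gives $f(\pm1)\ne0$ while preserving the sign changes.

The denominator $\det(W+s\Delta)$ of $f$ has no real zero, and its numerator has degree at most $n-1$. Hence $f$ has $n-1$ simple real zeros, none equal to $\pm1$. They correspond to finite nonzero values of $t$. Lemma~\ref{lem:extra} gives $\ell(A)\le n+1$, a contradiction.
\end{proof}

For lower bounds we use the compact WY representation \cite{wy,puglisi}. Suppose that $A=\prod_{i=1}^m(I-\beta_iu_iu_i^\T)$, with unit vectors $u_i$ and all $\beta_i\ne0$. Let $U=[u_1\cdots u_m]$, and let $S$ be the strictly upper triangular part of $U^\T U$. Put $M=\diag(1/\beta_i)+S$ and $T=M^{-1}$. Induction on $m$ gives $N=UTU^\T$, also for complex $\beta_i$. Consequently
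\begin{equation}\label{eq:wy}
P_A(t)=UT^\T D(t)\,TU^\T,
\end{equation}
where
\[
D(t)=tM-M^\T+U^\T U=\diag\Bigl(\frac{t-1+\beta_i}{\beta_i}\Bigr)+(1+t)S .
\]
For real $\beta_i$, the polynomial $\det D(t)$ is nonzero and has only real zeros.

\begin{Lemma}\label{lem:lower}
Let $A$ be reduced, and suppose that it is a limit of products of $m$ elementary blocks. Then $m\ge n+\dim_{\mathbb C}\ker P_A(t)$ for every non-real $t$.
\end{Lemma}

\begin{proof}
Fix $t$. By perturbation, we may assume that all $\beta_i\ne0$ in the approximating products. For one such product, put $X=UD(t)^{-1}U^\T$. The WY representation gives
\[
(1+t)X=I-\prod_{i=1}^m\Bigl(I-\frac{(1+t)\beta_i}{t-1+\beta_i}\,u_iu_i^\T\Bigr).
\]
Since $t$ is not real, $\|X\|$ is bounded in terms of $t$ and $m$ alone. The pairs $(v,y)\in\mathbb C^{2n}$ with $D(t)TU^\T v=U^\T y$ form a subspace of dimension at least $2n-m$. By \eqref{eq:wy}, they satisfy
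\begin{equation}\label{eq:rel}
Nv=Xy,\qquad P(t)v=N^\T y .
\end{equation}
By compactness, we obtain a matrix $X$ and a subspace $\mathcal V$ of dimension at least $2n-m$ on which \eqref{eq:rel} holds for the limit $A$.

The matrix $[P(t)\ \ {-N^\T}]$ has rank $n$. Indeed, a left null vector $x$ satisfies $Nx=0$ and then $N^\T x=0$. So the solutions of the second equation in \eqref{eq:rel} form a space of dimension $n$. This space contains both $\mathcal V$ and $\ker P(t)\times\{0\}$. If $(v,0)$ lies in both, then $Nv=0$ and $tN^\T v=0$, so $v=0$. Therefore $2n-m+\dim\ker P(t)\le n$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exact}}

\emph{Lower bound.} For real $\rho\notin\{0,\pm1\}$, the matrix
\begin{equation}\label{eq:J}
P_{\rho J}(t)=(t+\rho^2)I+(1+t)\rho J
\end{equation}
is singular at the solution of $t+\rho^2=i\rho(1+t)$, which is not real. Let $k\ge1$, and let $A$ be the matrix \eqref{eq:hard}. For every real $c\ne0$, the matrix $A/c$ is reduced. At least one of $1/c$ and $2/c$ differs from $\pm1$, so Lemma~\ref{lem:lower} gives $\ell(A/c)\ge n+k$. Now apply the converse of \eqref{eq:scale}. For $n=2,3$, take $A=J\oplus0_{n-2}$ and use $\ell(A/c)\ge\rank(I-A/c)=n$.

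\emph{Upper bound.} Let $k=\lfloor n/4\rfloor$, and let $\sigma$ be the $\lceil n/2\rceil$th largest singular value of $A$. At most $2k+1$ singular values lie strictly on either side of $\sigma$.

\emph{Case 1: $\sigma=0$.} Rescale $A$ so that $N$ is invertible. Since $\rank P(0)\le\rank A\le2k+1$, at most $2k+1$ roots are nonzero. So there are at most $k$ non-real pairs. Lemmas~\ref{lem:split}(c) and~\ref{lem:basic}(3) give $\ell(A)\le n+k$.

\medskip
If $\sigma>0$, rescale so that $\sigma=1$. Write $A=A_1\oplus I_e$ with $A_1$ reduced. Since $\ell(A/c)\le\ell(A_1/c)+e$, we may replace $A$ by $A_1$ and $n$ by its size, keeping $k$ fixed. Let $n_+,n_-,n_0$ count the positive, negative and zero eigenvalues of $\Delta$. We have
\[
n\le4k+3,\qquad n_\pm\le2k+1 .
\]

\emph{Case 2: $n_0\ge2k+2$.} Since $P(-1)=-\Delta$, the root $-1$ has multiplicity at least $n_0$. Split it off $n_0$ times. The remainder has $\nu=n-n_0\le2k+1$, so Lemma~\ref{lem:crude} gives $\ell(A)\le n+k$.

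\emph{Case 3: $n_0\le2k+1$.} Let $A_\epsilon=\sqrt{1-\epsilon}\,A$, with associated matrices $W_\epsilon$ and $\Delta_\epsilon=\epsilon I+(1-\epsilon)\Delta$. For small $\epsilon>0$, both $I-A_\epsilon$ and $\Delta_\epsilon$ are invertible. The latter has $n_++n_0$ positive eigenvalues.

Let $W_{00}$ be the compression of $W$ to $\ker\Delta$. If $\Delta x=0$ and $Ax=x$, then $A^\T x=x$, so $x=0$. Thus $W_{00}$ has positive definite symmetric part. It follows that $\det(W+s\Delta)$ has degree exactly $n-n_0$. As $\epsilon\to0$, exactly $n-n_0$ zeros of $\det(W_\epsilon+s\Delta_\epsilon)$ converge to its zeros. By Lemma~\ref{lem:basic}(1), these limits lie off the imaginary axis.

To locate the other zeros, put $s=\zeta/\epsilon$ and multiply the rows corresponding to $(\ker\Delta)^\perp$ by $\epsilon$. The determinant then tends to a nonzero multiple of
\[
\zeta^{\,n-n_0}\det(W_{00}+\zeta I).
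\]
So the remaining $n_0$ zeros are asymptotic to $-\mu/\epsilon$, where $\mu$ runs over the eigenvalues of $W_{00}$. Each $\mu$ has positive real part. By Lemma~\ref{lem:basic}(2), the bounded zeros therefore consist of $n_+$ in the left half-plane and $n_-$ in the right half-plane.

Choose $\kappa$ large enough for these limits, take $\Lambda$ from Lemma~\ref{lem:share}, and then take $\epsilon$ small. The regions $\Omega_+,\Omega_-,\Omega_0$ contain $n_+,n_-,n_0$ roots of $A_\epsilon$, respectively. Each contains at most $k$ non-real pairs. Arrange all these pairs in at most $k$ groups, each having at most one pair from each region. By Lemma~\ref{lem:split}(c), we can split off the real roots and then the groups. Lemma~\ref{lem:share} gives $\ell(A_\epsilon)\le n+k$, and \eqref{eq:scale} completes the proof. \qed

\subsection{Illustration of a shared factor}

Let $A=\frac12J\oplus2J$. By Lemma~\ref{lem:lower}, each summand alone needs three elementary blocks. For $b=(\frac12,0,1,0)^\T$, equation \eqref{eq:J} gives
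\[
b^\T P(t)^{-1}b=\frac{4t+1}{20t^2+16t+5}+\frac{t+4}{5t^2+16t+20}.
\]
The numerator of this sum is $5(t+1)(8t^2+25t+8)$, which has three simple nonzero real zeros. By Lemma~\ref{lem:extra}, five elementary blocks suffice for $A$. Factoring the summands separately would take six.

\section{Approximating with blocks}

An arbitrarily small error reduces the excess $\lfloor n/4\rfloor$ to at most two.

\begin{theorem}[Universal approximation]\label{thm:dense}
For $n\ge2$, the set $\cB_m$ is dense in $\R^{n\times n}$ if and only if
\[
m\ge n+\min\{2,\lfloor n/4\rfloor\}.
\]
Moreover, every invertible real matrix with $n$ distinct complex eigenvalues belongs to $\cB_{n+2}$.
\end{theorem}

For orthogonal targets, let $\cH_m$ be the set of products of at most $m$ reflections, as in \cite{dash}. Write $\pm\cH_m=\cH_m\cup(-\cH_m)$, and let $\dist$ denote Frobenius distance.

\begin{theorem}[Orthogonal targets]\label{thm:orth}
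Let $V$ be orthogonal and $1\le m<n$. Then $V\in\cB_m$ if and only if $V\in\pm\cH_m$. Moreover,
\[
\dist(V,\cB_m)^2\ge\tfrac12\dist(V,\pm\cH_{m+1})^2 ,
\]
and $\frac12$ cannot be replaced by a larger absolute constant.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:dense}}

Both directions use the identity
\begin{equation}\label{eq:limit}
c\,P_{A/c}(\tau/c)=\tau I-(1+\tau/c)A^\T+A^\T A/c .
\end{equation}
Its right side tends to $\tau I-A^\T$ as $|c|\to\infty$.

\emph{Upper bound.} Let $A$ be invertible with distinct eigenvalues. We first apply single-input pole placement \cite{wonham}. Choose a real cyclic vector $x$ for $A$. The characteristic polynomial of $A-xw^\T$ is
\[
\det(\tau I-A)+w^\T\adj(\tau I-A)\,x .
\]
By cyclicity, the last term depends injectively on $w$, so it ranges over all real polynomials of degree below $n$. Choose $w$ so that $A-xw^\T$ has distinct real eigenvalues. This matrix equals $RA$, where $R=I-xy^\T$ and $y=A^{-\T}w$.

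We claim that $R$ is a limit of invertible matrices $R'$ with $\ell(R')\le2$. This is clear if $x,y$ are dependent. Otherwise restrict to their plane. There
\[
I-R^\T R=x'y^\T+yx'^\T,\qquad x'=x-\tfrac12\|x\|^2y,
\]
has negative determinant. Perturb $R$ within the plane so that $R'$ and $I-R'$ are invertible there. The quadratic $\det(W+s\Delta)$ of $R'$ is positive at $0$ and has negative leading coefficient. Its zeros are therefore real, and Lemma~\ref{lem:split}(c) proves the claim.

Take $R'$ so close to $R$ that $R'A$ has distinct real eigenvalues. By \eqref{eq:limit}, for large $c$ the matrix $R'A/c$ is regular with $n$ real roots. Hence $\ell(R'A/c)\le n$ and $\ell(A/c)\le n+2$. The matrices $A$ considered are dense. Together with Theorem~\ref{thm:exact}, this proves the upper bound.

\emph{Lower bound.} In dimension at least two, the matrices that share no real eigenvector with their transpose are dense. Indeed, a shared eigenvector is an eigenvector of the symmetric part and is killed by the skew part. We can perturb the symmetric part to have simple spectrum, and then perturb the skew part to kill none of these eigenvectors.

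A product of fewer than $n$ blocks does share a real eigenvector with its transpose, namely a vector orthogonal to all the $u_i$. This property is closed, which settles $n=2,3$.

Now let $n\ge4$, $q=\min\{2,\lfloor n/4\rfloor\}$ and $m=n+q-1$. Let $\mathcal E$ be the closure of the set of products of $m$ elementary blocks. By Lemma~\ref{lem:lower} and \eqref{eq:J}, neither of $\pm(J_q\oplus2J_q\oplus3I_{n-4q})$ lies in $\mathcal E$. Perturb the last two summands together to obtain $A=J_q\oplus C$ with $\pm A\notin\mathcal E$, where $C$ is invertible and shares no real eigenvector with $C^\T$. Every $A/c$ is now reduced. For $c\ne\pm1$, we may apply Lemma~\ref{lem:lower} using the summand $J_q/c$. Hence
\[
A/c\notin\mathcal E\qquad\text{for every real }c\ne0 .
\]

Suppose that $A$ lies in the closure of $\cB_m$. Then $c_jE_j\to A$ for real $c_j\ne0$ and products $E_j$ of $m$ elementary blocks. We may assume that all their $\beta_i$ are nonzero. The sequence $c_j$ has no finite nonzero limit point. Passing to a subsequence, and inverting all the matrices if necessary, we may assume that $|c_j|\to\infty$. In either case the limit, which we still call $A$, is invertible and has the eigenvalue $i$ with geometric multiplicity at least $q$.

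By \eqref{eq:limit},
\[
Q_j(\tau):=c_jP_{E_j}(\tau/c_j)\longrightarrow Q(\tau):=\tau I-A^\T .
\]
For large $j$, the matrix $I-E_j=UTU^\T$ is invertible, so $U$ has rank $n$. We will use Hurwitz's theorem in the following form: a nonzero coefficientwise limit of real-rooted polynomials of bounded degree is real-rooted.

If $q=1$, then $U$ is square, and \eqref{eq:wy} shows that $\det Q_j$ is real-rooted. This contradicts $\det Q(i)=0$.

If $q=2$, let $z$ span $\ker U$, and put $b=UT^\T Mz$ and $d=z^\T Mz$. The matrix $[TU^\T\ \ z]$ is invertible. Congruence by it turns $D(t)$ into
\[
\begin{pmatrix}P_{E_j}(t)&t\,b\\-b^\T&(t-1)d\end{pmatrix}.
\]
Taking determinants at $t=\tau/c_j$ shows that
\[
(\tau/c_j-1)\,d\,\det Q_j(\tau)+\tau\,b^\T\adj Q_j(\tau)\,b
\]
is nonzero and real-rooted. Scale $z$ so that $|d|+\|b\|^2=1$, and pass to a subsequence on which $d$ and $b$ converge. The limit polynomial is
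\[
-d\,\det Q(\tau)+\tau\,b^\T\adj Q(\tau)\,b .
\]
If $d\ne0$, it is nonzero at $\tau=0$. If $d=0$, its leading coefficient is $\|b\|^2=1$. So it is nonzero and must be real-rooted. But it vanishes at $i$, because $Q(i)$ has nullity at least two. This contradiction completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:orth}}

Every $B\in\cB_m$ acts as a real scalar $c$ on some subspace of dimension $r=n-m$. If $B$ is orthogonal, then $c=\pm1$ and $\rank(I-cB)\le m$. So $B\in\pm\cH_m$, by the reflection count recalled in the introduction. The converse is immediate.

For general $B$, let $\Pi$ be the orthogonal projection onto this subspace, and put $\mu=\tr(\Pi V)/r$. Changing the signs of $V$ and $B$, we may assume that $0\le\mu\le1$. With $V_{\rm sym}=(V+V^\T)/2$,
\[
\|V-B\|_F^2\ge\|(V-cI)\Pi\|_F^2\ge r(1-\mu^2)\ge r(1-\mu)=\tr\bigl(\Pi(I-V_{\rm sym})\bigr).
\]
The last expression is at least the sum $\Sigma$ of the $r$ smallest eigenvalues of $I-V_{\rm sym}$.

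In the real normal form of $V$, keep the diagonal blocks carrying the $m$ largest eigenvalues of $I-V_{\rm sym}$. They can be chosen to have total dimension $m$ or $m+1$. Replacing the others by the identity gives a member of $\cH_{m+1}$ at squared distance at most $2\Sigma$ from $V$. This proves the inequality.

For sharpness, take $n$ even and $V=J_{n/2}$. The zero matrix gives $\dist(V,\cB_m)^2\le n$. Every member of $\pm\cH_{m+1}$ acts as $I$ or $-I$ on a subspace of dimension $n-m-1$. Since $V$ is skew-symmetric, $\dist(V,\pm\cH_{m+1})^2\ge2(n-m-1)$. Let $n\to\infty$ with $m$ fixed. \qed

\section{Discussion and Future Work}

With real parameters, the blocks proposed in \cite{dash} do not shorten exact representations of orthogonal matrices, apart from absorbing a global sign. Their benefit is that they represent every square dictionary, with at most a quarter more factors than the $n$ needed for orthogonal ones.

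For $n\ge12$, the matrix \eqref{eq:hard} lies in the closure of $\cB_{n+2}$ but not in $\cB_{n+2}$. Thus a best approximation by a prescribed number of blocks need not exist. Along any sequence in $\cB_{n+2}$ approaching this matrix, the product of the norms of the blocks must diverge. Otherwise we could equalize the norms and pass to a limit, obtaining an exact factorization.

Our upper bounds are existence results, and we have not bounded the conditioning of the factors. It would be useful to know how many blocks are needed when the product of their norms is at most a given multiple of $\|A\|$. Complex parameters are another natural direction, since our lower bounds rely on the distinction between real and non-real roots.

\end{document}
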